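# Pairwise information bounds for attractive Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in an attractive graphical model, the mutual information across any cut is at most the sum of the pairwise mutual informations across it. This holds for every graph, finite ordered alphabet, external field, conditioning set and grouping of the variables into blocks. For a family of pairwise interactions that is not attractive under any ordering of the alphabet, the bound fails by an unbounded factor. We then show that for arbitrary data, the likelihood gained by the best attractive model is a subadditive function of its edge set. It follows that the Chow–Liu tree obtains a $1/k$ fraction of the gain of the best attractive model of tree-width $k$. Under the Strongish Planted Clique Hypothesis, no fixed-parameter algorithm achieves a ratio $o(k)$.

## 1 Introduction and Previous work

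Let $P$ be a distribution on variables indexed by $V$, and let $S\subseteq V$ be a candidate separator. Narasimhan and Bilmes ([1]) learn tree-decompositions from *$\epsilon$-partitions*: divisions of $V\setminus S$ into blocks, any two of which share at most $\epsilon$ information given $S$. To pass from pairs of blocks to cuts, the proof of their Lemma 8 uses

$$I_P\Big(\bigcup_i A_i;\ \bigcup_j B_j\ \Big|\ S\Big)\le\sum_{i,j}I_P(A_i;B_j\mid S),\tag{1}$$

where the $A_i$ and $B_j$ together partition $V\setminus S$. Two fair bits and their parity violate (1). For the partitions built in [1], the chain rule can be used instead. But wherever (1) holds, small marginals can replace the entropies of large sets that their algorithm requires, which in general take exponentially many samples to estimate. We therefore ask: *for which graphical models is (1) true?*

Earlier bounds on the information across a cut need other assumptions. The bounds of [2, 3] grow with the strength of the interactions that are cut. Chechetka and Guestrin ([4]) use only small marginals, but need $P$ to be near a model of bounded tree-width. Evans, Kenyon, Peres and Schulman ([5]) proved a pairwise bound for one spin against a set of spins in the Ising model on a tree, and asked about other graphs (see also [6]). Their setting allows unobserved variables but no external field. We allow fields, and will see that one cannot allow both. For arbitrary data, maximizing the likelihood over tree-width $k$ is NP-hard ([7]). Karger and Srebro ([8]) approximate the gain over the independent model within a factor $8^k k!(k+1)!$, in time $n^{O(k)}$.

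We show that among families of pairwise interactions, (1) characterizes the attractive ones. The same argument applies when only the hypothesis is attractive and the data are arbitrary. Against attractive hypotheses, it lowers the factor of [8] to $k$, using only $O(n^2)$ pairwise statistics. Our main tool is the correlation inequality with which Ruozzi ([9]) proved that the Bethe approximation underestimates log-supermodular partition functions. We apply it to whole blocks and whole subgraphs, and evaluate it at the marginals of the data. The last step is related to pseudo-moment matching ([10]).

## 2 Preliminaries and Notation

Let $n=|V|$. Each $X_v$ takes values in a subset of $[q]=\{1,\dots,q\}$. Logarithms are natural, and a set of vertices stands for its variables. For a partition $\rho$ of $V\setminus S$, put

$$C_P(\rho\mid S)=\sum_{A\in\rho}H_P(A\mid S)-H_P(V\setminus S\mid S).$$

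This equals $I_P(A;B\mid S)$ when $\rho=\{A,B\}$, and it can only decrease when parts are merged.

A function $\theta$ is *supermodular* if $\theta(x\vee y)+\theta(x\wedge y)\ge\theta(x)+\theta(y)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. Then $e^\theta$ is called *log-supermodular*. A distribution $Q$ is an *attractive model* on $G=(V,E)$ if

$$Q(x)\propto\prod_{v\in V}\psi_v(x_v)\ \exp\sum_{uv\in E}\theta_{uv}(x_u,x_v),$$

with arbitrary vertex weights $\psi_v\ge0$ and real supermodular interactions $\theta_{uv}$. For $q=2$ these are the ferromagnetic Ising models with fields of any signs. Conditioning on some variables, or restricting the alphabets, leaves a model attractive.

A *tree-decomposition* $T$ of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. Its width is one less than the size of its largest bag. We write $P_T$ for the distribution that factorizes over $T$ and has the same bag marginals as $P$. It minimizes $D(P\|\cdot)$ among the distributions that factorize over $T$.

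We need two results of Ruozzi ([9], Lemma 3.4 and Theorem 3.8). Let $\mathcal X$ be the product of the alphabets, and let $f$ be log-supermodular on $\mathcal X$. For an array $\mathbf x$ with rows $x^1,\dots,x^N\in\mathcal X$, let $z^1,\dots,z^N$ be the rows obtained by sorting each column.

* **(R1)** $\prod_t f(x^t)\le\prod_t f(z^t)$.
* **(R2)** If $g$ is log-supermodular on $\mathcal X^N$ and $g(\mathbf x)\le\prod_t f(z^t)$ for all $\mathbf x$, then $\sum_{\mathbf x}g(\mathbf x)\le\big(\sum_x f(x)\big)^N$.

These are stated in [9] for nonnegative functions on a Boolean cube. To obtain the forms above, encode $x_v$ by the bits $1[x_v\ge s]$. The image of $\mathcal X$ is a sublattice, so extending $f$ and $g$ by zero preserves the hypotheses.

## 3 Supermodularity and Partitions

For binary variables and singleton blocks, the next lemma is Ruozzi's Bethe bound. The proof uses Vontobel's counting of graph covers ([11]), with the variables of each block moved together.

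**Lemma 1.** *Let $\pi$ be a partition of $V$, and let $\theta_1,\dots,\theta_r$ be supermodular on $\mathcal X$. Let $R_1,\dots,R_r$ be distributions on $\mathcal X$ with a common marginal $p_Y$ on each block $Y\in\pi$. Then*

$$\log\sum_x e^{\sum_j\theta_j(x)}\ \ge\ \sum_{Y\in\pi}H(p_Y)+\sum_j\big(\mathbb E_{R_j}\theta_j-C_{R_j}(\pi)\big).$$

*Proof.* The tuples $(R_j)$ with common block marginals form a rational polytope. By continuity we may assume that all probabilities are rational. Let $N$ be a common denominator, and put $f=e^{\sum_j\theta_j}$ and $Z=\sum_xf(x)$.

For each pair $(j,Y)$, choose an independent uniform permutation of $[N]$. Given an array $\mathbf x$, form $\mathbf x_j$ by permuting the rows within each block $Y$ according to the permutation for $(j,Y)$. Put

$$g(\mathbf x)=\exp\sum_j\sum_t\theta_j(x_j^t).$$

Each summand is a supermodular function of some entries of $\mathbf x$, so $g$ is log-supermodular. Sorting the columns of $\mathbf x_j$ and of $\mathbf x$ gives the same array. Hence (R1) gives $g(\mathbf x)\le\prod_tf(z^t)$, and (R2) gives $\sum_{\mathbf x}g(\mathbf x)\le Z^N$ for every choice of permutations.

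Let $K$ be the number of arrays whose empirical distribution on each block $Y$ is $p_Y$. Let $K_j$ be the number of arrays whose rows have empirical distribution $R_j$. If $\mathbf x$ is one of the $K$ arrays, then the $\mathbf x_j$ are independent and uniform among these $K$ arrays. Averaging over the permutations therefore gives

$$Z^N\ge K\prod_j\frac{K_j}{K}\,e^{N\mathbb E_{R_j}\theta_j}.$$

By Stirling's formula, $\frac1N\log K\to\sum_YH(p_Y)$ and $\frac1N\log K_j\to H(R_j)$. Take logarithms, divide by $N$, and let $N$ grow through common denominators. □

**Theorem 2.** *Let $P$ be any distribution and $Q$ an attractive model on $G$. Let $\pi$ and $\rho$ be partitions of $V\setminus S$, with $\pi$ refining $\rho$. Then*

$$C_P(\rho\mid S)\le D(P\|Q)+\sum_{\{Y,Y'\}}I_P(Y;Y'\mid S).$$

*The sum is over the pairs of blocks of $\pi$ that lie in different parts of $\rho$ and are joined by an edge of $G$. In particular, every attractive $P$ satisfies (1).*

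*Proof.* We may assume that $D(P\|Q)$ is finite. Conditioning on $X_S$ keeps $Q$ attractive, and the average conditional divergence is at most $D(P\|Q)$. So we may take $S=\emptyset$. Restrict the alphabets so that $Q$ is positive, and write

$$\log Q=\theta_0+\sum_{\{Y,Y'\}}\theta_{YY'}.$$

Here $\theta_{YY'}$ collects the interactions between $Y$ and $Y'$. The function $\theta_0$ collects all remaining terms, each of which depends on at most one part of $\rho$. Apply Lemma 1 with

$$R_0=\prod_{A\in\rho}P_A,\qquad R_{YY'}=P_{Y\cup Y'}\prod_{Y''\ne Y,Y'}P_{Y''}.$$

Each $\theta$ has the same mean under its own $R$ as under $P$. Moreover, $C_{R_0}(\pi)=\sum_YH_P(Y)-\sum_AH_P(A)$ and $C_{R_{YY'}}(\pi)=I_P(Y;Y')$. Since $Q$ sums to one, the lemma reads

$$0\ge\sum_{A\in\rho}H_P(A)+\mathbb E_P\log Q-\sum_{\{Y,Y'\}}I_P(Y;Y').$$

Finally, $\mathbb E_P\log Q=-H_P(V)-D(P\|Q)$. □

Equality holds when $P=Q$, $G$ is a tree, $S=\emptyset$, and both partitions consist of singletons. The theorem lets us compute the partitions of [1] by thresholding, as in Algorithm 1.

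---

**for** each pair $u,v\in V\setminus S$ **do**
  estimate $I_P(u;v\mid S)$ to within $\eta$;
  join $u$ and $v$ if the estimate exceeds $\epsilon+\eta$;
**end**
**return** the set $\pi_S$ of connected components

**Algorithm 1:** A partition from pairwise statistics.

---

**Corollary 3.** *The output of Algorithm 1 has the following properties.*

1. *It refines every partition $\{A,B\}$ of $V\setminus S$ with $I_P(A;B\mid S)\le\epsilon$.*
2. *For every attractive model $Q$ with $m$ edges, $C_P(\pi_S\mid S)\le D(P\|Q)+m(\epsilon+2\eta)$. The same bound holds for every partition that $\pi_S$ refines.*

*Proof.* In the first case $I_P(a;b\mid S)\le\epsilon$ for all $a\in A$ and $b\in B$, so no such pair is joined. For the second, any pair that is not joined has information at most $\epsilon+2\eta$. Apply Theorem 2 with singleton blocks and $\rho=\pi_S$. □

Each estimate involves $|S|+2$ variables. For confidence $1-\delta$, the sample size is therefore polynomial in $q^{|S|+2}$, $1/\eta$ and $\log(n/\delta)$. No bound on tree-width, degree or interaction strength is needed.

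We turn to the converse. Let $\Gamma$ be any set of real functions on $[q]^2$. A *$\Gamma$-model* has arbitrary vertex weights, and each of its edges carries a positive multiple of a member of $\Gamma$, in either orientation.

**Theorem 4.** *Exactly one of the following holds.*

1. *Some ordering of $[q]$ makes every member of $\Gamma$ supermodular, and every $\Gamma$-model satisfies (1).*
2. *Over the $\Gamma$-models on some fixed cycle, the ratio of $I_P(v;V\setminus\{v\})$ to $\sum_{u\ne v}I_P(v;u)$ is unbounded.*

*Proof.* The alternatives exclude each other. For pairs $a=(a_0,a_1)$ and $b=(b_0,b_1)$ of distinct symbols, put

$$\Delta_\theta(a,b)=\theta(a_1,b_1)+\theta(a_0,b_0)-\theta(a_0,b_1)-\theta(a_1,b_0).$$

Form a signed multigraph, with loops allowed, on the pairs with $a_0<a_1$. Whenever $\theta\in\Gamma$ and $\Delta_\theta(a,b)\ne0$, join $a$ and $b$ by an edge with that sign.

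Suppose first that every closed walk has positive sign product. Then we can reverse some pairs so that all $\Delta_\theta(a,b)$ become nonnegative. The oriented pairs form a tournament on $[q]$, and we use an argument familiar from valued constraint satisfaction ([12]). The sum of $\Delta_\theta$ around a directed cycle, in either argument, is zero. So $\Delta_\theta$ vanishes whenever one of its arguments lies on a directed cycle. Order the strong components topologically, and order the symbols within each component arbitrarily. Every $\theta\in\Gamma$ is now supermodular, and Theorem 2 applies.

Otherwise there is a negative closed walk. By traversing it three times if necessary, we may take its length $L$ to be at least three. Build a cycle of $L$ variables, and use the vertex weights to restrict each to the corresponding pair of symbols, coded as $\sigma_i=\pm1$. Each interaction becomes a multiple of $\sigma_i\sigma_{i+1}$ plus one-variable terms, which we cancel with the vertex weights. The product of the couplings is negative. By scaling the interactions and flipping the codes, we obtain

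$$P(\sigma)\propto\exp\Big(\sigma_0(\sigma_1-\sigma_{L-1})+\beta\sum_{i=1}^{L-2}\sigma_i\sigma_{i+1}\Big)$$

for any $\beta>0$. Let $p=P(\sigma_1\ne\sigma_{L-1})$. This is positive and tends to zero as $\beta\to\infty$.

Every spin is uniform, and the mean of $\sigma_0$ given the others is $\tanh(\sigma_1-\sigma_{L-1})$. So the information between $\sigma_0$ and the rest is $cp$, for an absolute constant $c>0$. On the other hand, the KL-divergence is at most the $\chi^2$-divergence, so

$$I_P(\sigma_0;\sigma_i)\le(\mathbb E\,\sigma_0\sigma_i)^2\le p^2.$$

The ratio is therefore at least $c/(Lp)$. □

In (1), every variable belongs to a block or to $S$. When some variables are unobserved, the correct bound has a square root. Let $\varphi(t)=t\log(eq^2/t)$ for $0\le t\le1$, and $\varphi(t)=\varphi(1)$ for $t>1$. This function is concave and nondecreasing.

**Proposition 5.** *If $P$ is attractive and $A,B$ are any disjoint sets, then*

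$$I_P(A;B)\le\sum_{a\in A,\,b\in B}\varphi\Big(2q^2\sqrt{I_P(a;b)}\Big).$$

*The exponent $1/2$ cannot be increased, even for binary trees.*

*Proof.* The chain rule writes $I_P(A;B)$ as a sum of terms $I_P(a;b\mid U)$, one for each pair $(a,b)$, with $U$ depending on the pair. Condition on $X_U$. By the FKG inequality ([13]), the numbers $c_{st}=\operatorname{Cov}(1[X_a\ge s],1[X_b\ge t])$ are nonnegative, and their sum is $\operatorname{Cov}(X_a,X_b)$. The entries of $P_{ab}-P_aP_b$ are mixed second differences of the $c_{st}$. So the total variation distance between $P_{ab}$ and $P_aP_b$ is at most twice the covariance.

Two distributions on $q^2$ points at distance $t$ have entropies within $\varphi(t)$ of each other. Jensen's inequality now gives

$$I_P(a;b\mid U)\le\varphi\big(2\,\mathbb E\operatorname{Cov}(X_a,X_b\mid X_U)\big).$$

The conditional means of $X_a$ and $X_b$ increase with $X_U$, so they are positively correlated. Hence the expected conditional covariance is at most $\operatorname{Cov}(X_a,X_b)$. By Pinsker's inequality, this is at most $q^2\sqrt{I_P(a;b)}$.

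For sharpness, take a star whose centre equals $1$ with a small probability $p$. In that event all the leaves equal $1$, and otherwise they are independent fair bits. This is a limit of attractive models. Let $a$ be one leaf, and let $B$ consist of $\lceil\log_2(1/p)\rceil$ others. Two leaves have covariance at most $p/4$, so $I_P(a;b)=O(p^2)$. With probability at least $p$ all of $B$ equals $1$, and then $X_a=1$ with probability at least $3/4$. Hence $I_P(a;B)=\Omega(p)$. □

## 4 Edge Sets and Tree-Decompositions

From now on $P$ is arbitrary; it may be an empirical distribution. Following [7, 8], we measure a model $Q$ by its *gain* over $P^0=\prod_vP_v$:

$$W_P(Q)=D(P\|P^0)-D(P\|Q)=\mathbb E_P\log Q+\sum_vH_P(v).$$

For an edge set $E$, let $W_P(E)$ be the supremum of $W_P(Q)$ over the attractive models on $(V,E)$. Restricting each alphabet to the support of $P_v$ can only increase the gain, so we assume that every $P_v$ is positive. An attractive model with finite gain is then positive too. Let $\pi_0$ be the partition into singletons.

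**Lemma 6.** *For every real function $\theta$ on $\mathcal X$, there is a distribution $R_\theta\propto\exp(\theta+\sum_vh_v(x_v))$ with the same one-variable marginals as $P$. It satisfies*

$$W_P(R_\theta)=\mathbb E_P\theta-\big(\mathbb E_{R_\theta}\theta-C_{R_\theta}(\pi_0)\big).$$

*If $\theta=\log Q$ for a distribution $Q$, then $W_P(R_\theta)\ge W_P(Q)$.*

*Proof.* Maximize $\mathbb E_R\theta+H(R)$ subject to the given marginals. The feasible set contains the positive distribution $P^0$, so the maximizer is positive. The Lagrange conditions then give its form.

Since $\log R_\theta-\theta$ is a sum of one-variable functions, it has the same mean under $P$ as under $R_\theta$. This is the stated identity. When $\theta=\log Q$, it also gives $W_P(R_\theta)-W_P(Q)=D(R_\theta\|Q)\ge0$. □

**Theorem 7.** *For every distribution $P$ and all edge sets $E_1,E_2$,*

$$W_P(E_1\cup E_2)\le W_P(E_1)+W_P(E_2).$$

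*Proof.* Let $Q$ be a positive attractive model on $E_1\cup E_2$. Write $\log Q=\theta_1+\theta_2$, where $\theta_j$ consists of one-variable terms and of interactions of $Q$ on edges of $E_j$. Then $R_j=R_{\theta_j}$ is an attractive model on $E_j$. Lemma 1 gives

$$0\ge\sum_vH_P(v)+\sum_{j=1,2}\big(\mathbb E_{R_j}\theta_j-C_{R_j}(\pi_0)\big).$$

By Lemma 6, the right side equals $W_P(Q)-W_P(R_1)-W_P(R_2)$. □

Write $w_{uv}=W_P(\{uv\})$. The best unrestricted model on a single edge gains $I_P(u;v)$, so $0\le w_{uv}\le I_P(u;v)$.

**Corollary 8.** *For all $F\subseteq E$,*

$$W_P(E\setminus F)\ge W_P(E)-\sum_{e\in F}w_e.$$

*If $F$ is a forest, then $W_P(F)=\sum_{e\in F}w_e$.*

*Proof.* Repeated use of Theorem 7 gives the first claim, and also the upper bound in the second. For the lower bound, use Lemma 6 to choose, for each $uv\in F$, a nearly optimal single-edge model with the one-variable marginals of $P$. Let $R_{uv}$ be its marginal on $uv$. Since $F$ is a forest, $P^0\prod_{uv\in F}R_{uv}/(P_uP_v)$ sums to one. It is attractive, and its gain is the sum of the single-edge gains. □

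Thus an edge never contributes more than its own pairwise information, whatever other edges are present. This gives an exact screening rule for penalized likelihood: if $E$ maximizes $W_P(E)-\lambda|E|$, then $I_P(u;v)\ge\lambda$ for every $uv\in E$. It also shows that on planar graphs, tree-decompositions of small width recover almost all of the gain.

**Corollary 9.** *Given a planar graph $(V,E)$ and an integer $t\ge1$, one can construct in polynomial time $t$ tree-decompositions on $V$ of width at most $3t+1$, such that for every $P$ one of them satisfies $W_P(P_T)\ge(1-3/t)\,W_P(E)$.*

*Proof.* We use Baker's layering ([14]). Run a breadth-first search in each component. Let $F_j$ consist of the edges between layers $i$ and $i+1$, for all $i\equiv j\pmod t$. Each component of $(V,E\setminus F_j)$ lies in $t$ consecutive layers, so it is a subgraph of a planar graph of radius at most $t$. Such a graph has an efficiently constructible tree-decomposition of width at most $3t+1$ ([15]).

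A planar graph is a union of three forests, so Corollary 8 gives $\sum_{e\in E}w_e\le3W_P(E)$. The $F_j$ are disjoint, so one of them has weight at most $3W_P(E)/t$. Apply Corollary 8 to this $F_j$, and note that its decomposition satisfies $W_P(P_T)\ge W_P(E\setminus F_j)$. □

Now let the graph be unknown. Let $\mathrm{OPT}_k(P)$ be the largest value of $W_P(E)$ over graphs of tree-width at most $k$. A learner has *ratio* $a(k)$ if, given $k$, $\epsilon$ and samples from any $P$, it returns with probability at least $2/3$ a tree-decomposition of width at most $k$ and a model $\tilde P$ factorizing over it, such that

$$W_P(\tilde P)\ge \mathrm{OPT}_k(P)/a(k)-\epsilon.$$

The output need not be attractive.

**Lemma 10.** *Suppose that a learner for binary variables has ratio $a(k)\le k$ and runs in time $f(k)\,\mathrm{poly}(n,1/\epsilon)$. Then, given a graph on $h$ vertices that contains a $k$-clique, one can find $k$ vertices spanning $\Omega(k^2/a(k))$ edges in randomized time $f(k)\,\mathrm{poly}(h)$.*

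We defer the proof to Appendix A. The Strongish Planted Clique Hypothesis asserts that, for some constant $0<c<1/2$, a clique of size $h^c$ planted in $G(h,1/2)$ cannot be detected in time $h^{o(\log h)}$. Under this hypothesis, Manurangsi, Rubinstein and Schramm ([16]) show that no algorithm with running time $f(k)\,\mathrm{poly}(h)$ approximates Densest $k$-Subgraph within a factor $o(k)$, even on graphs that contain a $k$-clique.

**Theorem 11.** *The Chow–Liu algorithm has ratio $k$, simultaneously for all $k\ge1$, using time and samples polynomial in $n$, $q$ and $1/\epsilon$. Under the Strongish Planted Clique Hypothesis, no learner running in time $f(k)\,\mathrm{poly}(n,1/\epsilon)$ has ratio $o(k)$, even for binary variables.*

*Proof.* The vertices of a graph of tree-width $k$ can be ordered so that each has at most $k$ earlier neighbours. Its edge set $E$ is therefore a union of $k$ forests. Corollary 8 gives

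$$W_P(E)\le\sum_{uv\in E}I_P(u;v)\le k\max_{F\text{ a tree}}\ \sum_{uv\in F}I_P(u;v).$$

The last maximum is the gain of the best tree model ([17]). For arbitrary $P$, the Chow–Liu algorithm with smoothed parameters comes within $\epsilon$ of this gain from polynomially many samples ([18]). The second claim follows from Lemma 10 and [16]. □

## 5 Conclusions

Pairwise information bounds the information across every cut exactly for the attractive families of pairwise interactions. For these families it also bounds the value of every edge on arbitrary data. This gives partitions without an entropy oracle, an approximation scheme on planar graphs, and a factor $k$ for tree-width $k$. Our lower bound on this factor is conditional, and it does not cover running time $n^{O(k)}$. We leave open whether that much time allows a smaller factor.

## A Proof of Lemma 10

Let $H$ be the given graph, and assume $k\ge2$. Add isolated vertices so that $h\ge8k$. Put $N=h^{10}$ and $r=\lfloor h/(4k)\rfloor$, so that $r\ge h/(8k)$. In each of $r$ independent *layers*, place $N/h$ disjoint copies of $H$ uniformly at random on the vertex set $[N]$. Let $E$ be the union of their edge sets.

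**Lemma 12.** *With probability at least $1/5$, both of the following hold.*

1. *$E$ contains a set $E_0$ of at least $N(k-1)/64$ edges that forms a disjoint union of cliques of size at most $k$.*
2. *For every $U\subseteq[N]$ with $|U|\le3k$, the sum of $|C\cap U|$ over the copies $C$ with $|C\cap U|\ge2$ is at most $4|U|$.*

*Proof.* Fix a $k$-clique of $H$. Its images contain $r(N/h)\binom k2\ge N(k-1)/16$ edges, counted with multiplicity. Discard such an edge if one of its ends lies in an image of the clique in another layer. This has probability at most $2rk/h\le1/2$. By Markov's inequality, at least a quarter of the edges remain with probability at least $1/3$. The remaining edges form disjoint cliques.

Suppose that the second property fails for a set $U$ of size $u$. Then $\sum(|C\cap U|-1)\ge2u$, summed over the same copies. Take a spanning tree on each $C\cap U$. This gives $2u$ pairs in $U$, each labelled by a layer in which it lies within one copy, and forming a forest in each layer.

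For a fixed list of this kind, reveal the positions of the vertices along the forests. Each vertex other than a root lands in its parent's copy with probability at most $h/(N-u)\le2h/N$. So the failure probability is at most

$$\sum_{u=1}^{3k}N^u(ru^2)^{2u}\Big(\frac{2h}{N}\Big)^{2u}\le\sum_{u\ge1}\Big(\frac4{h^2}\Big)^u<\frac1{10},$$

where we used $r,u\le h$. Finally, $1/3-1/10>1/5$. □

Assume that both properties hold. For $x\in\{-1,1\}^N$ and an edge set $F$, write $Y_F=\sum_{uv\in F}x_ux_v$. Put $\gamma=N^{-2}$ and

$$P(x)=2^{-N}(1+\gamma Y_E).$$

Since $|\gamma Y_E|\le1/2$, this is a distribution, and it can be sampled efficiently by rejection. Its one-variable marginals are uniform. Its marginal on a set $B$ has the same form, with $E$ replaced by the set $E[B]$ of edges inside $B$.

**Lemma 14.** *We have $\mathrm{OPT}_k(P)\ge\gamma^2|E_0|/4$. If $\tilde P$ factorizes over $T$, and $E_T$ is the set of edges of $E$ lying in a bag of $T$, then $W_P(\tilde P)\le2\gamma^2|E_T|$.*

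*Proof.* Write $\mathbb E_0$ for the uniform mean. The model $Q\propto e^{\gamma Y_{E_0}}$ is attractive, has tree-width less than $k$, and has gain $\gamma^2|E_0|-\log\mathbb E_0e^{\gamma Y_{E_0}}$. Since $e^y\le1+y+\frac34y^2$ for $|y|\le1$, the logarithm is at most $\frac34\gamma^2|E_0|$.

For the second claim, order the vertices so that $\tilde P=\prod_v\tilde P(x_v\mid x_{B_v})$, where $B_v$ consists of earlier vertices and $B_v\cup\{v\}$ lies in a bag. Then $W_P(\tilde P)\le\sum_vI_P(v;B_v)$. Let $D_v$ be the set of $E$-neighbours of $v$ in $B_v$. Bounding the KL-divergence by the $\chi^2$-divergence gives

$$I_P(v;B_v)\le\mathbb E_P\big[\mathbb E_P(x_v\mid x_{B_v})^2\big]=\mathbb E_0\,\frac{\gamma^2\big(\sum_{u\in D_v}x_u\big)^2}{1+\gamma Y_{E[B_v]}}\le2\gamma^2|D_v|.$$

Summing over $v$ proves the claim. □

Run the learner on $P$ with $\epsilon=\gamma^2$. When it succeeds, the last two lemmas give $|E_T|=\Omega(Nk/a(k))$. It remains to extract a dense subgraph of $H$.

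Root $T$. By adding copies and subsets of bags, arrange that each node has at most two children and is the highest node of at most one vertex. Working upwards, cut off a subtree as soon as it contains the highest nodes of at least $k$ vertices. It then contains those of at most $2k-1$ vertices. This produces at most $N/k+1\le2N/k$ pieces. A vertex appearing in a piece either has its highest node there or belongs to the top bag of the piece. So the union $U$ of the bags of any piece has at most $3k$ vertices.

Every edge of $E_T$ is an edge of some copy $C$, and lies inside $C\cap U$ for one of these sets $U$. By Lemma 12, the sets $C\cap U$ with at least two elements have total size at most $4\cdot3k\cdot2N/k=24N$. Within each copy, gather these sets into groups of total size at most $6k$, all but one of which have total size at least $3k$. There are at most

$$\frac{8N}{k}+\frac{rN}{h}\le\frac{9N}{k}$$

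groups in all. Hence some group gives at most $6k$ vertices of $H$ that span at least $k|E_T|/(9N)=\Omega(k^2/a(k))$ edges.

If there are more than $k$ of these vertices, repeatedly delete one of minimum degree until $k$ remain. This keeps at least a fraction $\binom k2/\binom{6k}2\ge1/72$ of the edges. If there are fewer than $k$, add arbitrary vertices. The whole procedure succeeds with probability at least $2/15$, and a constant number of repetitions proves Lemma 10. □
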